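# Divergence rate fields determine a generic stochastic flow: local reconstruction of drift and noise, and bounds on Lagrangian error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Branicki and Uda attached to a stochastic flow scalar fields of divergence rates, and proposed to tune models by matching these fields. We prove that the fields identify a generic flow. We consider smooth stochastic differential equations on a torus of dimension $d\ge2$, general or incompressible, with additive noise and a fixed number $m$ of multiplicative noise fields. The rates are observed for Gaussian perturbations of all small sizes, and from all initial times unless the dynamics is autonomous. We show that the drift and the local noise covariances are universal rational functions of finitely many Taylor coefficients of the rates. For an open dense set of true flows, the $L^1$ discrepancy between the true rates and those of a model gives Hölder bounds on the errors in drift, noise and trajectories. The model can be any flow of the same class that obeys an a priori smoothness bound. Some genericity is necessary. For large $m$, no statistic of the linearised flow, such as a field of finite-time Lyapunov exponents, has the same property.

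## 1. Introduction

Let $\phi_{s,t}$ be the stochastic flow of a stochastic differential equation (SDE), and let $\tilde\phi_{s,t}$ be a model of it. Lagrangian predictions are statistics of trajectories, so it is natural to calibrate the model on quantities that are also built from trajectories. Branicki and Uda [1, 2] proposed one such quantity. Release a small cloud of particles around $x$, follow it relative to the trajectory of $x$, and record the $\varphi$-divergence between its averaged shape and its initial shape. This gives a scalar *divergence rate field*, and the model is chosen to reproduce the field of the true flow [1, (2.5)].

The proposal raises three questions.

1. Do the fields determine the drift and the noise?
2. Does a small discrepancy between the fields force a small error in Lagrangian predictions?
3. Is it necessary to use perturbations of finite size, rather than the linearised flow?

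In [1] the second question is addressed through the inequality
$$\mathcal D_\varphi(\mu_t\|\nu_t)\le\big|\mathcal D_\varphi(\mu_t\|\mu_{t_0})-\mathcal D_\varphi(\nu_t\|\mu_{t_0})\big|,\tag{1.1}$$
quoted there as (2.4) from [2]. This inequality fails in general, since different flows can have identical fields (Proposition 6.1). We show that the first two questions nevertheless have positive answers for generic flows, provided that all small perturbation sizes are observed. The answer to the third is positive when there are many noise fields.

The law of a Brownian flow is determined by the law of its two-point motion [3, 4]. A divergence rate retains much less: it forgets where the pair of particles is, and reduces the law of their separation to one number. Work on expansion rate fields has mainly concerned their definition, asymptotics and computation [1, 5, 6, 7]. Existing reconstructions of velocities or generators use observations of a transported field, of marginal laws, or of solutions of a PDE [8, 9, 10, 11]. Such observations give equations that are linear in the unknown coefficients. Here even the leading term of the data is quadratic in the drift and quartic in the noise. We know of no earlier uniqueness theorem for stochastic flows with data of this kind.

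We treat identifiability as membership of a differential field, as is done for finitely many constant parameters in [12, 13]. Our unknowns are functions, and we linearise the relation between two flows with equal data by means of Johnson's module of differentials [14]. The main new step is a separation argument. A perturbation of frequency $\xi$ enters the rates through the centre of the cloud polynomially in $\xi$, and through the cloud itself with a factor $e^{\xi\cdot y}$. The two contributions must match separately, which leaves only a finite-dimensional ambiguity.

Section 2 fixes notation and outlines the results, and Section 3 collects the tools. The reconstruction formula is proved in Section 4 and the error bounds in Section 5. Section 6 gives the counterexamples, including the comparison with Lyapunov functionals. Section 7 lists open problems, and two technical proofs are in the Appendix.

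## 2. Main results

### 2.1. Basic setup and notation

Fix $d\ge2$, $m\ge0$ and $T>0$. Functions on $\mathbb T^d$ are identified with $\mathbb Z^d$-periodic functions, and flows are lifted to $\mathbb R^d$. Consider
$$dX_t=\mathring b(t,X_t)\,dt+\sum_{k=1}^m\sigma_k(t,X_t)\circ dW^k_t+a_0(t)^{1/2}\,dB_t,\tag{2.1}$$
where $W$ and $B$ are independent Brownian motions. The tuple $u=(\mathring b,\sigma_1,\dots,\sigma_m)$ is smooth on $[0,T+1]\times\mathbb T^d$, and the matrix $a_0(t)$ is smooth and positive semidefinite. No ellipticity is assumed.

We work in one of two classes. In the *general* class $u$ is unrestricted. In the *incompressible* class all its vector fields are divergence free. A *model* is an equation (2.1) with coefficients $(\tilde u,\tilde a_0)$, in the same class and with the same $m$. Its coefficients may be degenerate, and some of its noise fields may vanish. Put
$$b=\mathring b+\tfrac12\sum_k(\sigma_k\cdot\partial)\sigma_k,\qquad \Gamma_{\alpha\beta}=\sum_k\partial^\alpha\sigma_k\otimes\partial^\beta\sigma_k,\qquad a=\Gamma_{00}+a_0,$$
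where $\partial$ denotes differentiation in $x$. Let $\sigma$ be the $d\times m$ matrix with columns $\sigma_k$. Replacing $\sigma$ by $\sigma O(t)$, with $O(t)$ orthogonal, does not change the law of the flow.

Let $\varphi$ be convex on $(0,\infty)$ and $C^4$ near $1$, with
$$\varphi(1)=\varphi'(1)=0,\qquad\varphi''(1)>0,\qquad\varphi(v)\le C(v^p+v^{-p})\ \text{ for some }p.$$
Write $\mathcal D_\varphi(\mu\|\nu)=\int\varphi(d\mu/d\nu)\,d\nu$. This covers the Kullback–Leibler, Hellinger, $\chi^2$ and all $\alpha$-divergences.

Let $\gamma_\varepsilon$ denote both the law $N(0,\varepsilon^2I)$ and its density. This is the regularised measure of [1] with ball radius zero, centred at zero displacement. The centred two-point motion and the divergence rate fields are
$$\Phi^x_{s,t}(y)=\phi_{s,t}(x+y)-\phi_{s,t}(x),\qquad \mathcal R_\varepsilon(x,s,t)=\frac1{t-s}\,\mathcal D_\varphi\big(\mathrm{Law}\,\Phi^x_{s,t}(Y)\,\big\|\,\gamma_\varepsilon\big),$$
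where $Y\sim\gamma_\varepsilon$ is independent of the noise. For a fixed $\varepsilon_0\in(0,1]$, the discrepancy of a model is
$$\mathcal E=\int_0^{\varepsilon_0}\!\!\int_0^{\varepsilon^3}\!\!\int_0^T\!\!\int_{\mathbb T^d}\big|\mathcal R_\varepsilon-\tilde{\mathcal R}_\varepsilon\big|(x,s,s+\tau)\,dx\,ds\,d\tau\,d\varepsilon,\tag{2.2}$$
with the convention $|\infty-\infty|=0$. Longer time windows would only increase $\mathcal E$. If both flows are autonomous, the integrand does not depend on $s$, and one initial time suffices.

### 2.2. Outline of main results

**(I)** The entries of $b$, $a_0$ and $\Gamma_{\alpha\beta}$ at $(s,x)$ are universal rational functions of finitely many Taylor coefficients of $\mathcal R_\varepsilon(x,s,s+\tau)$ at $\varepsilon=\tau=0$. The denominator is a nonzero polynomial in the spatial derivatives of $u$ (Theorem 4.1).

**(II)** There is an open dense set of $u$ with the following property, for every $a_0$. A model with $\mathcal E=0$ has the same law as the true flow. For models that obey an a priori smoothness bound, the errors in the coefficients and in the trajectories are at most $C\mathcal E^\rho$ for some $\rho>0$ (Theorem 5.2 and Corollary 5.3). This replaces (1.1).

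**(III)** Statement (II) does not hold for all $u$. If $m>d\binom{d+3}3$, it holds on no open set when $\mathcal R_\varepsilon$ is replaced by statistics of a trajectory and its derivative flow (Propositions 6.1 and 6.2).

## 3. General framework and background results

### 3.1. Short-time expansion

Fix $(s,x)$ and write $q=(q_0,\dots,q_m)=(b,\sigma_1,\dots,\sigma_m)$. The symbols $\nabla$ and $\operatorname{div}$ refer to the variable $y$, while $\partial_i$ is the derivative in $x_i$ at fixed $y$. Sums over $k$ and $l$ run from $1$ to $m$. Put
$$\omega=\varepsilon^{-2},\qquad\langle f\rangle=\int f\gamma_\varepsilon\,dy,\qquad\Delta_j(y)=q_j(x+y)-q_j(x)\quad(0\le j\le m),$$
$$A=\sum_k\Delta_k\otimes\Delta_k,\qquad p_k=y\cdot\Delta_k,\qquad L=\Delta_0\cdot\nabla+\tfrac12A:\nabla^2 .$$
Let $\theta=L^*\gamma_\varepsilon/\gamma_\varepsilon$, so that $\langle\theta f\rangle=\langle Lf\rangle$. Explicitly,
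$$\theta=\big(\tfrac12\operatorname{div}\operatorname{div}A-\operatorname{div}\Delta_0\big)+\omega\big(y\cdot\Delta_0-y\cdot\operatorname{div}A-\tfrac12\operatorname{tr}A\big)+\tfrac12\omega^2\sum_kp_k^2 .\tag{3.1}$$
Let $\partial_iL$ be the operator obtained by differentiating the coefficients of $L$. Define
$$\mathsf X_i=\langle\theta\,\partial_i\theta\rangle,\qquad\mathsf S_{ij}=\langle\theta\,\partial_i\partial_j\theta\rangle,\qquad\mathsf Z_{ki}=\big\langle\Delta_k\cdot\nabla\big((\partial_iL)\theta\big)\big\rangle,$$
$$\mathsf Y=\langle\theta\,L\theta\rangle+\frac{\varphi'''(1)}{3\varphi''(1)}\langle\theta^3\rangle,$$
and
$$Q=\langle\theta^2\rangle,\qquad N^\flat=b\cdot\mathsf X+\sum_k\sigma_k\cdot\mathsf Z_k+\mathsf Y,\qquad N=N^\flat+\tfrac12a:\mathsf S .\tag{3.2}$$

**Proposition 3.1.** *The functions $Q$ and $N$ of $(x,s,\varepsilon)$ extend smoothly to $\varepsilon\in[0,1]$. There is $n_0\ge2$, independent of the coefficients, such that for $0<\varepsilon\le1$ and $0<\tau\le c\varepsilon^2$,*
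$$\Big|\mathcal R_\varepsilon(x,s,s+\tau)-\tfrac12\varphi''(1)\big(\tau Q+\tau^2(N+\tfrac12\partial_sQ)\big)\Big|\le C\tau^3\varepsilon^{-n_0}.$$
*The constants $c,C>0$, and each $C^j$ norm of $Q$ and $N$, are controlled by finitely many derivatives of $u$ and $a_0$.*

*Proof.* See Appendix A.1. ∎

Thus the fields determine $Q$ and $N$. These two functions involve no time derivatives of the coefficients.

### 3.2. Differential fields and variations

Let $\mathscr J$ be the ring of real polynomials in the spatial jet of $u$ at a point. In the incompressible class, jets range over the linear space of divergence-free jets. In both classes $\mathscr J$ is a domain with commuting derivations $\partial_1,\dots,\partial_d$. Its fraction field $K$ is generated by $q$ as a differential field over $\mathbb R$. Below, $E$ is a differential field containing $K$. An element of $E$ is *constant* if every $\partial_i$ annihilates it.

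The following criterion is standard; see [15] for background.

**Lemma 3.2.** *Let $\mathbb R\subset K_0\subset K$ be a differential subfield, and let $g\in K$. If $\iota(g)=g$ for every $E$ and every differential embedding $\iota:K\to E$ that fixes $K_0$, then $g\in K_0$.*

*Proof.* In characteristic zero the differential ring $K\otimes_{K_0}K$ is reduced, and its minimal primes are differential ideals. If $g\notin K_0$, then $g\otimes1-1\otimes g$ is nonzero, so it lies outside some minimal prime. Let $E$ be the fraction field of the quotient by this prime. The two factors give the inclusion of $K$ and an embedding $\iota$ with $\iota(g)\ne g$. ∎

Let $\xi=(\xi_1,\dots,\xi_d)$ be indeterminates. A *variation* of $E$ is an $\mathbb R$-linear derivation $\delta:E\to E[\xi]$ such that
$$\delta(\partial_if)=(\partial_i+\xi_i)\,\delta f .$$
It describes an infinitesimal perturbation proportional to $e^{\xi\cdot x}$. Comparing the terms of highest degree in $\xi$ shows that
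$$\delta f=0\quad\text{if $f$ is constant, or more generally if }\textstyle\sum_i\partial_i^2f=0 .\tag{3.3}$$

For $i\neq j$ put $\zeta_{ij}=\xi_je_i-\xi_ie_j$. Since $\xi\cdot\zeta_{ij}=0$, the following *elementary variations* of $K$ exist in both classes:

- $\delta^0_{ij}$ sends $\mathring b$ to $\zeta_{ij}$ and each $\sigma_k$ to $0$;
- for $k\ge1$, $\delta^k_{ij}$ sends $\sigma_k$ to $\zeta_{ij}$ and the other fields in $u$ to $0$.

In particular $\delta^0_{ij}q=(\zeta_{ij},0,\dots,0)$.

**Lemma 3.3.** *Suppose that $E$ is generated as a differential field over $\mathbb R$ by finite tuples $q$ and $\tilde q$. Suppose that a matrix $M$ over $E$ satisfies $\delta\tilde q=M\delta q$ for every variation $\delta$ of $E$. Then every variation of the differential subfield $K$ generated by $q$ extends to $E$.*

*Proof.* Let $\mathscr D=E[\partial]$ be the ring of linear differential operators. Taking symbols identifies $\mathscr D$ with $E[\xi]$, and left multiplication by $\partial_i$ becomes $\partial_i+\xi_i$. The Kähler differentials $\Omega_{E/\mathbb R}$ form a left $\mathscr D$-module with $\partial_i\,df=d\,\partial_if$ [14]. This module is generated by $dq$ and $d\tilde q$, and variations are exactly its $\mathscr D$-linear maps to $\mathscr D$. In characteristic zero it contains $E\otimes_K\Omega_{K/\mathbb R}$ as a submodule.

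The ring $\mathscr D$ is a left and right Noetherian domain. It therefore has a two-sided skew field of fractions $\mathscr F$, and localisation to $\mathscr F$ is exact [16]. By linear algebra over $\mathscr F$, a variation of $K$ extends to a $\mathscr D$-linear map $\pi:\Omega_{E/\mathbb R}\to\mathscr F$.

Choose a common right denominator $P\neq0$ for the images of the generators. Then $\pi(\cdot)P$ is a variation of $E$, so $\pi(d\tilde q)P=M\pi(dq)P$. Hence $\pi(d\tilde q)=M\pi(dq)$ has entries in $\mathscr D$, and $\pi$ itself takes values in $\mathscr D$. ∎

### 3.3. Separating the centre from the cloud

For $f\in E$ let $f[y]=\sum_\alpha\partial^\alpha f\,y^\alpha/\alpha!\in E[[y]]$. In formal calculations we take $\Delta_j=q_j[y]-q_j$, so that $\theta\in K[[y]][\omega]$. Gaussian integration term by term defines $\langle\cdot\rangle:E[[y]][\omega]\to E((\varepsilon))$, and $\langle\nabla_if\rangle=\omega\langle y_if\rangle$. Formulas (3.2) then give the Taylor series of $Q$ and $N$ at $\varepsilon=0$.

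A variation acts on series coefficientwise. It commutes with $\nabla$ and $\langle\cdot\rangle$, and
$$\delta(f[y])=e^{\xi\cdot y}(\delta f)[y].\tag{3.4}$$
Put $J_{ij}=y_i\nabla_j-y_j\nabla_i$, $(y\wedge v)_{ij}=y_iv_j-y_jv_i$ and $(\operatorname{curl}v)_{ij}=\nabla_iv_j-\nabla_jv_i$. Then $J_{ij}e^{\xi\cdot y}=(y\cdot\zeta_{ij})e^{\xi\cdot y}$. Integration by parts gives
$$\langle e^{\xi\cdot y}\xi_if\rangle=\langle e^{\xi\cdot y}(\omega y_i-\nabla_i)f\rangle,\qquad\langle e^{\xi\cdot y}\zeta_{ij}\cdot v\rangle=\langle e^{\xi\cdot y}(\operatorname{curl}v-\omega\,y\wedge v)_{ij}\rangle.\tag{3.5}$$

Let $\mathscr S=E[[y]][\omega,\xi]$; its elements are polynomial in $\xi$. For series in $E[\xi]((\varepsilon))$, the sign $\equiv$ means that the difference has bounded degree in $\xi$.

**Lemma 3.4.** *Let $F\in\mathscr S$.*

*(a) If $e^{\xi\cdot y}F\in\mathscr S$, then $F=0$.*

*(b) If $J_{ij}(e^{\xi\cdot y}F)\in\mathscr S$ for some $i\ne j$, then $F=0$.*

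*(c) If $\langle e^{\xi\cdot y}F\rangle\equiv0$, then $\langle e^{\xi\cdot y}F\rangle=0$. If in addition $F$ does not involve $\xi$, then $F=0$.*

*Proof.* (a) Otherwise $f=e^{\xi\cdot y}$ would be a rational function of $\xi$ over the fraction field of $E[[y]][\omega]$. The equation $\partial f/\partial\xi_1=y_1f$ excludes this, by comparison of degrees in $\xi_1$.

(b) By (a), $(y\cdot\zeta_{ij})F+J_{ij}F=0$. The terms of highest degree in $\xi$ give $F=0$.

(c) By (3.5) we may assume that $F$ does not involve $\xi$. There is then an $n$ such that $\langle y^\alpha F\rangle=0$ for $|\alpha|>n$. Give $y$ weight $1$ and $\omega$ weight $-2$. The homogeneous components $F_j$ of $F$ are polynomials, and they contribute to different powers of $\varepsilon$ in $\langle y^\alpha F\rangle$. So $f=F_j|_{\omega=1}$ is orthogonal, with respect to $\gamma_1$, to every monomial of degree greater than $n$.

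By expanding its coefficients in a basis of $E$ over $\mathbb R$, we may take $f$ real. Then $\int|y|^{2n+2}f^2\gamma_1\,dy=0$. Hence $f=0$, and $F_j=0$ by homogeneity. ∎

## 4. Reconstruction of the coefficients from divergence rate fields

A *data polynomial* is a real polynomial in finitely many of the quantities $\partial_x^\alpha\partial_\varepsilon^jQ(x,s,0)$ and $\partial_x^\alpha\partial_\varepsilon^jN(x,s,0)$. By Proposition 3.1, these are computed from the germ of the divergence rate fields at $(x,s)$ and $\varepsilon=\tau=0$.

**Theorem 4.1 (Local reconstruction).** *Fix $d\ge2$, $m\ge0$, $\varphi$, one of the two classes, and $n\ge0$. Let $g$ range over the entries of $b$, $a_0$ and $\Gamma_{\alpha\beta}$ with $|\alpha|,|\beta|\le n$. There are data polynomials $H$ and $P_g$ such that*
$$H\,g=P_g$$
*at every point, for every equation (2.1) in the class. As a function of the coefficients, $H$ is a nonzero element of $\mathscr J$. In particular it does not depend on $a_0$.*

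The proof has two parts. Proposition 4.4 shows that $Q$ determines the coefficients up to finitely many constants. Proposition 4.6 uses $N$ to remove this ambiguity.

### 4.1. Two independence lemmas

**Lemma 4.2.** *Let $f_0,\dots,f_m\in E[y]$. If $J_{12}\big(f_0+\sum_kf_kp_k\big)=0$, then $f_1=\dots=f_m=0$. In particular $1,p_1,\dots,p_m$ are linearly independent over $E[y]$.*

*Proof.* By expanding the coefficients in a basis of $E$ over $K$, we may assume that all $f_j\in K[y]$. Apply $\delta^k_{12}$. It sends $p_k$ to $(e^{\xi\cdot y}-1)\,y\cdot\zeta_{12}$ and the other $p_l$ to $0$. Hence $J_{12}(e^{\xi\cdot y}f_k\,y\cdot\zeta_{12})\in\mathscr S$, and $f_k=0$ by Lemma 3.4(b). ∎

For $c=(c_0,\dots,c_m)\in E^{(m+1)d}$, let $\theta_c$ be the derivative of (3.1) at $\lambda=0$ under the substitution $\Delta_j\mapsto\Delta_j+\lambda c_j$. It is the sum of $\omega\,y\cdot c_0$ and of terms that are linear in $c_1,\dots,c_m$ and do not involve $\Delta_0$. Its coefficient of $\omega^2$ is $\sum_k(y\cdot c_k)p_k$. Define the $E$-linear map
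$$G(c)=\langle\theta\,\theta_c\rangle\in E((\varepsilon)).$$
By (3.4), $\delta\Delta_j=e^{\xi\cdot y}(\delta q_j)[y]-\delta q_j$ for every variation $\delta$. Therefore
$$\delta\theta=e^{\xi\cdot y}F-\theta_{\delta q}\quad\text{for some }F\in\mathscr S .\tag{4.1}$$
If $\delta q=(\zeta_{ij},0,\dots,0)$, then $F=\omega\,y\cdot\zeta_{ij}$ and $\delta(\theta_c)=\theta_{\delta c}$. Since $J_{ij}$ is antisymmetric for $\langle\cdot\rangle$, in this case
$$\delta\big(G(c)\big)\equiv-\omega\,\langle e^{\xi\cdot y}J_{ij}\theta_c\rangle .\tag{4.2}$$

**Lemma 4.3.** *The map $G$ is injective.*

*Proof.* The matrix of $G$ has entries in $K$, so it suffices to treat $c$ with entries in $K$. If $G(c)=0$, then (4.2) and Lemma 3.4(c) give $J_{ij}\theta_c=0$ for all $i\neq j$. The coefficient of $\omega^2$ and Lemma 4.2 give $c_k=0$ for $k\ge1$. What remains is $y\wedge c_0=0$, so $c_0=0$. ∎

### 4.2. What the leading coefficient determines

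Let $\iota:K\to E$ be a differential embedding over $\mathbb R$, and assume that $K$ and $\iota(K)$ generate $E$. In this subsection and the next, a tilde denotes the image under $\iota$. The lemmas above also hold for the objects with tildes.

**Proposition 4.4.** *Suppose that $\tilde Q=Q$. Then there are $\kappa\in\{1,-1\}$ and constant matrices $O$ and $\Omega$, with $O^{\mathsf T}O=\kappa I_m$ and $\Omega^{\mathsf T}=-\Omega$, such that*
$$\tilde\Delta_0=\kappa\Delta_0+\Omega y,\qquad\tilde\Delta_l=\sum_kO_{lk}\Delta_k\quad(1\le l\le m).\tag{4.3}$$
*Moreover, every variation of $K$ extends to $E$, and the extension satisfies $\delta\tilde b=\kappa\,\delta b$.*

*Proof.* **Step 1: the variations of $q$ and $\tilde q$ are related by a matrix.** Let $\delta$ be a variation of $E$. By (4.1), $\frac12\delta Q=\langle e^{\xi\cdot y}\theta F\rangle-G(\delta q)$, and similarly for $\tilde Q$. Lemma 3.4(c) splits the equation $\delta Q=\delta\tilde Q$ into
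$$\langle e^{\xi\cdot y}\theta F\rangle=\langle e^{\xi\cdot y}\tilde\theta\tilde F\rangle,\qquad G(\delta q)=\tilde G(\delta\tilde q).\tag{4.4}$$
Since $\tilde G$ is injective, some $(m+1)d$ of its coefficients in $\varepsilon$ form an invertible linear system. Solving this system gives a matrix $M$ over $E$, independent of $\delta$, with $\delta\tilde q=M\delta q$.

By Lemma 3.3, all variations of $K$ extend to $E$. The coefficients in $\xi$ of $\delta q$, for the elementary variations $\delta$, span $E^{(m+1)d}$. Hence
$$G(c)=\tilde G(Mc)\quad\text{for all }c.\tag{4.5}$$
So $M$ is invertible, and by Lemma 3.3 all variations of $\iota(K)$ extend as well. Write $M_{lk}$, $0\le k,l\le m$, for the $d\times d$ blocks of $M$.

**Step 2: the drift block is constant and orthogonal.** Let $c=(c_0,0,\dots,0)$ with $0\neq c_0\in\mathbb R^d$, and put $c'=Mc$. Since $\theta_c=\omega\,y\cdot c_0$, equation (4.5) reads
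$$\omega\langle c_0\cdot\Delta_0\rangle=\tilde G(c').\tag{4.6}$$
Apply the variation with $\delta\tilde q=(\zeta_{ij},0,\dots,0)$. Then $c_0\cdot\delta b=\zeta_{ij}\cdot v$, where $v=((M^{-1})_{00})^{\mathsf T}c_0$. By (3.4) and (4.2),
$$\langle e^{\xi\cdot y}\zeta_{ij}\cdot v[y]\rangle\equiv-\langle e^{\xi\cdot y}J_{ij}\tilde\theta_{c'}\rangle .$$
Now (3.5) and Lemma 3.4(c) give
$$J_{ij}\tilde\theta_{c'}=\big(\omega\,y\wedge v[y]-\operatorname{curl}v[y]\big)_{ij}.$$
The right side has no $\omega^2$ term, so $c'_l=0$ for $l\ge1$ by Lemma 4.2. Thus $M_{l0}=0$ for $l\geq 1$. With $U=M_{00}$ we then have $c_0'=Uc_0$ and $v=U^{-\mathsf T}c_0$.

The coefficient of $\omega$ gives $y\wedge(v[y]-Uc_0)=0$. The terms linear in $y$ give $v=Uc_0$, so $U$ is orthogonal. The quadratic terms give $y\wedge(y\cdot\partial)v=0$, so the matrix $\partial v$ equals $\mu I$ for some $\mu\in E$. Differentiating $v\cdot v=|c_0|^2$ gives $\mu v=0$, so $\mu=0$. Hence $U$ is constant.

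Put $\beta=\tilde b-Ub$. Equation (4.6) now says that $\langle\beta[y]-\beta\rangle=0$. The coefficient of $\varepsilon^2$ gives $\sum_i\partial_i^2\beta=0$. By (3.3),
$$\delta\beta=0\quad\text{for every variation of }E.\tag{4.7}$$

**Step 3: the drift block is $\pm I$.** Take $\delta=\delta^0_{ij}$ and $\zeta=\zeta_{ij}$, so that $\delta\tilde q=(U\zeta,0,\dots,0)$. Then $F=\omega\,y\cdot\zeta$ and $\tilde F=(\omega y-\xi)\cdot U\zeta$. After integration by parts, the first identity in (4.4) becomes
$$\langle e^{\xi\cdot y}\zeta\cdot V\rangle=0,\qquad V=\nabla\theta-U^{\mathsf T}\nabla\tilde\theta .$$
By (3.5) and Lemma 3.4(c),
$$\operatorname{curl}V=\omega\,y\wedge V.\tag{4.8}$$
Apply $\delta$ to (4.8). Since $\delta V$ has degree at most one in $\omega$, the coefficient of $\omega^2$ and Lemma 3.4(a) give
$$y\wedge\Big(\nabla(e^{\xi\cdot y}\,y\cdot\zeta)-U^{\mathsf T}\nabla(e^{\xi\cdot y}\,y\cdot U\zeta)\Big)=0 .$$
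Divide the $(i,j)$ component by $e^{\xi\cdot y}$ and keep the terms quadratic in $\xi$:
$$(y\cdot\zeta)^2=(y\cdot U\zeta)\,(y\wedge U^{\mathsf T}\xi)_{ij}.$$
The polynomial $y\cdot\zeta=y_i\xi_j-y_j\xi_i$ is irreducible, so the bilinear form $y\cdot U\zeta$ is a scalar multiple of it. Thus $U$ acts as a scalar on the span of $e_i$ and $e_j$. This holds for all pairs, so $U=\kappa I$ with $\kappa^2=1$. By (4.7), $\delta\tilde b=\kappa\,\delta b$ for every variation.

The field $V$ is now a gradient, and (4.8) becomes
$$J_{ij}(\theta-\kappa\tilde\theta)=0\quad\text{for all }i\ne j.\tag{4.9}$$

**Step 4: the noise blocks.** The coefficient of $\omega^2$ in (4.9) gives $J_{ij}\big(\sum_kp_k^2-\kappa\sum_l\tilde p_l^2\big)=0$. Apply $\delta^k_{ij}$ with $k\geq 1$. Since $M_{l0}=0$, this variation sends $\tilde\sigma_l$ to $M_{lk}\zeta_{ij}$. Lemma 3.4(b) gives
$$p_k\,y\cdot\zeta_{ij}=\kappa\sum_l\tilde p_l\;y\cdot M_{lk}[y]\,\zeta_{ij}.$$
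As $i$ and $j$ are arbitrary, $p_k\,y=\kappa\sum_l\tilde p_l\,M_{lk}[y]^{\mathsf T}y$.

We now exchange the points $x$ and $x+y$. Formally, this is the ring homomorphism $\sum f_\alpha y^\alpha\mapsto\sum f_\alpha[y](-y)^\alpha$. It interchanges $f$ and $f[y]$, sends $y$ to $-y$, and fixes $p_k$ and $\tilde p_l$. We obtain
$$p_k\,y=\kappa\sum_l\tilde p_l\,M_{lk}^{\mathsf T}\,y .$$
Take the wedge product with $y$. Lemma 4.2 gives $y\wedge M_{lk}^{\mathsf T}y=0$, so $M_{lk}=O_{lk}I$ with $O_{lk}\in E$. Thus
$$p_k=\kappa\sum_lO_{lk}\,\tilde p_l .\tag{4.10}$$

The derivation $D=\sum_iy_i(\partial_i-\nabla_i)$ annihilates every $f[y]$ and sends $y$ to $-y$. Hence $Dp_k+p_k$ and $D\tilde p_l+\tilde p_l$ are polynomials in $y$. Applying $D+1$ to (4.10) shows that $\sum_l(y\cdot\partial O_{lk})\tilde p_l$ is a polynomial. By Lemma 4.2, $O$ is constant.

Applying the variations $\delta^j_{12}$, $1\le j\le m$, to (4.10) now gives $\kappa O^{\mathsf T}O=I$. Hence $\tilde p_l=\sum_kO_{lk}p_k$. The quadratic terms of this identity say that $\tilde\sigma_l-\sum_kO_{lk}\sigma_k$ has zero symmetric gradient. The second derivatives of any vector field are linear combinations of first derivatives of its symmetric gradient. Therefore
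$$\tilde\Delta_l=\sum_kO_{lk}\Delta_k+\Omega_ly$$
with $\Omega_l$ constant and antisymmetric.

**Step 5: the remaining linear fields.** Put $\Omega'_k=\sum_lO_{lk}\Omega_l$ and $B_k=\Delta_k\otimes\Omega_k'y+\Omega_k'y\otimes\Delta_k$. Then
$$\tilde A=\kappa A+\sum_kB_k+\sum_l\Omega_ly\otimes\Omega_ly .$$
Antisymmetry gives $y\cdot\operatorname{div}B_k+\frac12\operatorname{tr}B_k=y\cdot(\Omega_k'y\cdot\nabla)\Delta_k$. So the coefficient of $\omega$ in (4.9) reads
$$J_{ij}\Big(\sum_ky\cdot(\Omega_k'y\cdot\nabla)\Delta_k-y\cdot(\beta[y]-\beta)+f\Big)=0,\tag{4.11}$$
where $f$ is a polynomial in $y$ with constant coefficients that vanishes if all $\Omega_l$ do. Apply $\delta^k_{ij}$ and use (3.3) and (4.7):
$$J_{ij}\big(e^{\xi\cdot y}(y\cdot\zeta_{ij})(\xi\cdot\Omega_k'y)\big)=0 .$$
By Lemma 3.4(b) all $\Omega'_k$ vanish, and hence all $\Omega_l$ vanish. This proves the second identity in (4.3), and $\tilde A=\kappa A$.

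The quadratic terms of (4.11) now show that the symmetric part of $\partial\beta$ is $\mu I$ for some $\mu\in E$. It remains to show that $\mu=0$, for then $\partial\beta$ is a constant antisymmetric matrix $\Omega$.

In the incompressible class, $\partial\cdot b=\frac12\sum_k\operatorname{tr}\big((\partial\sigma_k)^2\big)$. So $\partial\cdot\tilde b=\kappa\,\partial\cdot b$, and $\mu=0$.

In the general class, use the weights from the proof of Lemma 3.4. All terms of $\theta$ and $\tilde\theta$ have weight at least zero, and the weight zero part of $\tilde\theta-\kappa\theta$ is $\mu(\omega|y|^2-d)$. We have $\langle\theta\rangle=0$, $\langle\theta|y|^2\rangle=\langle L|y|^2\rangle$ and $\langle(\omega|y|^2-d)^2\rangle=2d$. The constant term of $\tilde Q-Q=0$ therefore gives
$$\mu(\kappa g+d\mu)=0,\qquad g=2\,\partial\cdot b+\sum_{k,i}\partial_i\sigma_k\cdot\partial_i\sigma_k .$$
The variation with $\delta\mathring b=e_1$ and $\delta\sigma=0$ has $\delta g=2\xi_1$, while $\delta\mu=0$ by (4.7). So $\kappa g+d\mu\ne0$, and $\mu=0$. ∎

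### 4.3. What the second coefficient adds

**Lemma 4.5.** *The series $\mathsf X_i$, $\mathsf S_{ij}$ $(i\le j)$ and $\mathsf Z_{ki}$ are linearly independent over $K$, and hence over $E$.*

*Proof.* We must show that some maximal minor of their coefficients is a nonzero element of $\mathscr J$. Evaluate at the jet at $x=0$ of the real divergence-free fields
$$\mathring b=\sum_je^{\chi_j\cdot x}v_j,\qquad\sigma_k=\lambda\,e^{\eta_k\cdot x}w_k,\qquad0\ne v_j\perp\chi_j,\quad w_k\perp\eta_k .$$
The coefficients of $\mathsf X$, $\mathsf S$ and $\mathsf Z/\lambda$ are polynomials in $\lambda$, so it suffices to prove their independence over $\mathbb R$ at $\lambda=0$. There
$$\partial^\alpha\theta=\omega\sum_j\chi_j^\alpha\,(e^{\chi_j\cdot y}-1)\,y\cdot v_j,\qquad\partial_iL=\sum_j(\chi_j)_i\,(e^{\chi_j\cdot y}-1)\,v_j\cdot\nabla,$$
$$\mathsf Z_{ki}/\lambda=\omega\big\langle(e^{\eta_k\cdot y}-1)(y\cdot w_k)(\partial_iL)\theta\big\rangle .$$
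Each series is a finite sum of exponentials $e^{\varepsilon^2|\nu|^2/2}$ multiplied by Laurent polynomials in $\varepsilon$. Here $\nu$ is a sum of at most two of the $\chi_j$ and at most one $\eta_k$.

Choose the frequencies generically, so that different sums have different lengths. Choose $w_k$ with $w_k\cdot\chi_j\ne0$ for all $j$. Take enough $\chi_j$ that no nonzero polynomial of degree at most two vanishes at all of them.

Suppose that $c\cdot\mathsf X+h:\mathsf S+\sum_kz_k\cdot\mathsf Z_k/\lambda=0$, with $h$ symmetric. Distinct exponentials are independent over the Laurent polynomials. The one with $\nu=\eta_k+2\chi_j$ has coefficient
$$2\omega|v_j|^2(\chi_j\cdot w_k)(z_k\cdot\chi_j),$$
so all $z_k$ vanish. The one with $\nu=2\chi_j$ then has coefficient $\omega|v_j|^2(c\cdot\chi_j+\chi_j\cdot h\chi_j)$. So $c=0$ and $h=0$. ∎

**Proposition 4.6.** *Suppose that $\tilde Q=Q$ and that $\tilde N^\flat-N^\flat=h:\mathsf S$ for a symmetric matrix $h$ over $E$. Then $\tilde b=b$, and $\tilde\sigma_l=\sum_kO_{lk}\sigma_k$ with $O$ constant and orthogonal. Moreover $\tilde N^\flat=N^\flat$.*

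*Proof.* By (4.3), $\tilde L=\kappa L+\Omega y\cdot\nabla$. The rotation term preserves $\gamma_\varepsilon$ and is annihilated by each $\partial_i$. Hence $\tilde\theta=\kappa\theta$ and $\partial_i\tilde L=\kappa\,\partial_iL$, and
$$\tilde{\mathsf X}=\mathsf X,\qquad\tilde{\mathsf S}=\mathsf S,\qquad\tilde{\mathsf Z}_l=\sum_kO_{lk}\mathsf Z_k,\qquad\tilde{\mathsf Y}=\kappa\mathsf Y .\tag{4.12}$$
Put $\sigma_k'=\sum_lO_{lk}\tilde\sigma_l$. The hypothesis on $N^\flat$ becomes
$$(\tilde b-b)\cdot\mathsf X+\sum_k(\sigma_k'-\sigma_k)\cdot\mathsf Z_k-h:\mathsf S=(1-\kappa)\mathsf Y .$$
If $\kappa=1$, Lemma 4.5 gives $\tilde b=b$, $\sigma'=\sigma$ and $h=0$, as required.

Suppose that $\kappa=-1$. By Lemma 4.5 and Cramer's rule, $\tilde b-b$ is a rational function of the coefficients of $\mathsf X,\mathsf S,\mathsf Z,\mathsf Y$. These involve only the derivatives $\partial^\alpha q$ with $|\alpha|\ge1$. Since $\delta^0_{12}\partial^\alpha q=\xi^\alpha(\zeta_{12},0,\dots,0)$, the polynomial $\delta^0_{12}(\tilde b-b)$ has no term linear in $\xi$. But it equals $-2\zeta_{12}$ by Proposition 4.4, which is a contradiction. ∎

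*Proof of Theorem 4.1.* Treat the entries of $a_0$ as constant indeterminates. Let $K_1\subset K$ be the differential field generated over $\mathbb R$ by the coefficients of $Q$. The identities (4.12) use only $\tilde Q=Q$. So by Lemma 3.2 the coefficients of $\mathsf S$ lie in $K_1$.

By Lemma 4.5 there is a linear map $\ell$ from series to symmetric matrices such that $\ell(h:\mathsf S)=h$. It can be chosen to combine finitely many coefficients of the series, with weights in $K_1$. Then
$$N'=N-\ell(N):\mathsf S=N^\flat-\ell(N^\flat):\mathsf S$$
has its coefficients in $K$. Let $K_2$ be the differential field generated by $K_1$ and these coefficients.

Every embedding that fixes $K_2$ satisfies the hypotheses of Proposition 4.6. By Lemma 3.2, $K_2$ contains the entries of $b$ and of every $\Gamma_{\alpha\beta}$, and the coefficients of $N^\flat$. Furthermore,
$$a_0=2\ell(N-N^\flat)-\Gamma_{00}.\tag{4.13}$$

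Let $\mathscr A\subset\mathscr J[a_0]$ be the ring of data polynomials, expressed in terms of the coefficients. Let $\mathscr B$ be the differential ring of fractions $P/H$ with $P\in\mathscr A$ and $0\neq H\in\mathscr A\cap\mathscr J$. If such a fraction lies in $K$, then $P\in K\cap\mathscr J[a_0]=\mathscr J$. Hence $\mathscr B\cap K$ is a differential field. It contains $K_1$ and the coefficients of $N'$, so it contains $K_2$. By (4.13), the entries of $a_0$ also lie in $\mathscr B$.

Take a common denominator $H$ for the finitely many $g$ in the statement. The identities $Hg=P_g$ hold in the polynomial ring $\mathscr J[a_0]$. They therefore hold for all coefficients in the class, including degenerate ones. ∎

## 5. Bounds on Lagrangian uncertainty

Let $\Sigma(t,x)$ be the matrix whose $k$-th column lists the derivatives $\partial^\alpha\sigma_k(t,x)$ with $|\alpha|\le n_1$. Fix $n_1$ so that the space of $n_1$-jets of one vector field in the class has dimension greater than $m+d$. Let $H$ be given by Theorem 4.1 with $n=n_1+1$.

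For an integer $n_2$, let $\mathcal G$ be the set of $u$ such that at every point of $[0,T]\times\mathbb T^d$,
$$\operatorname{rank}\Sigma=m\qquad\text{and}\qquad\partial^\alpha H\ne0\ \text{ for some }|\alpha|\le n_2 .\tag{5.1}$$

**Lemma 5.1.** *For $n_2$ large enough, $\mathcal G$ is open and dense in the class, in the $C^\infty$ topology. Its autonomous elements are open and dense among autonomous coefficients.*

*Proof.* See Appendix A.2. ∎

We fix such an $n_2$.

**Theorem 5.2 (Uniqueness and stability).** *There are $n_*\in\mathbb N$ and $\rho>0$, depending only on $d$, $m$, $\varphi$ and the class, with the following property. Let $u\in\mathcal G$, let $a_0$ be arbitrary, and let $C_0>0$. Then there is $C$ such that every model with $\|(\tilde u,\tilde a_0)\|_{C^{n_*}}\le C_0$ satisfies*
$$\sup_{[0,T]\times\mathbb T^d}\Big(|\tilde b-b|+|\tilde a_0-a_0|+|\tilde\sigma-\sigma O(t)|\Big)\le C\,\mathcal E^\rho\tag{5.2}$$
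*for some Borel family of orthogonal matrices $O(t)$. In particular, every smooth model with $\mathcal E=0$ generates a flow with the same law on $[0,T]$ as the true flow.*

The model is not assumed to be generic, or to be close to the truth.

*Proof.* We may assume that $\mathcal E$ is small. The case $\mathcal E=0$ is covered by using arbitrarily small upper bounds in place of $\mathcal E$. The exponent $\rho$ may decrease from line to line.

**Step 1: the Taylor coefficients.** Let $\varepsilon_2=\min(\varepsilon_0,c)$, where $c$ is a constant for which Proposition 3.1 applies to both flows. Put $N_*=N+\frac12\partial_sQ$. Let $0<\varepsilon_1<\varepsilon_2$ and $\tau_1=\varepsilon_1^{n_0+1}$. For $\varepsilon\in[\varepsilon_1,\varepsilon_2]$, Proposition 3.1 and the equivalence of norms on quadratic polynomials give
$$|Q-\tilde Q|+|N_*-\tilde N_*|\le C\tau_1^{-3}\int_0^{\tau_1}|\mathcal R_\varepsilon-\tilde{\mathcal R}_\varepsilon|\,d\tau+C\varepsilon_1 .$$
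For $\varepsilon<\varepsilon_1$ the left side is bounded. Its $L^1$ norm on $\mathbb T^d\times[0,T]\times[0,\varepsilon_2]$ is therefore at most $C(\varepsilon_1^{-3n_0-3}\mathcal E+\varepsilon_1)$.

Choose $\varepsilon_1=\mathcal E^{1/(3n_0+4)}$, and interpolate between $L^1$ and the a priori bounds on higher derivatives. Each of the finitely many data polynomials $H$ and $P_g$ then differs by at most $C\mathcal E^\rho$ between the two flows.

**Step 2: division by $H$.** Theorem 4.1 applies to both flows, so
$$|H\,(g-\tilde g)|=|P_g-\tilde P_g-(H-\tilde H)\tilde g|\le C\mathcal E^\rho .$$
By (5.1), compactness and Taylor's formula, at each time every spatial ball of small radius $r$ contains a point where $|H|\ge c'r^{n_2}$. Since $g-\tilde g$ is uniformly Lipschitz,
$$|g-\tilde g|\le C(r^{-n_2}\mathcal E^\rho+r)$$
everywhere. Optimise over $r$. It follows that $b$, $a_0$ and the $\Gamma_{\alpha\beta}$ with $|\alpha|,|\beta|\le n_1+1$ differ by at most $\eta=C\mathcal E^\rho$ between the two flows.

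**Step 3: one rotation for the whole torus.** Fix $t$. The matrices $\Lambda_i=(\partial_i\Sigma)(\Sigma^{\mathsf T}\Sigma)^{-1}\Sigma^{\mathsf T}$ are bounded, and $\partial_i\Sigma=\Lambda_i\Sigma$. Put $Z_i=\partial_i\tilde\Sigma-\Lambda_i\tilde\Sigma$. Then $Z_iZ_i^{\mathsf T}$ is a linear function of the $\tilde\Gamma_{\alpha\beta}$ with bounded coefficients, and it vanishes when $\tilde\Gamma$ is replaced by $\Gamma$. Hence $|Z_i|\le C\eta^{1/2}$.

At $x=0$ put $P=\Sigma\Sigma^{\mathsf T}$ and $\tilde P=\tilde\Sigma\tilde\Sigma^{\mathsf T}$. The singular value decomposition and the Powers–Størmer inequality [18] give
$$\min_O\|\tilde\Sigma-\Sigma O\|_{\rm HS}^2=\operatorname{tr}(P+\tilde P)-2\|P^{1/2}\tilde P^{1/2}\|_{\rm tr}\le\|P^{1/2}-\tilde P^{1/2}\|_{\rm HS}^2\le\|P-\tilde P\|_{\rm tr}\le C\eta .$$
Choose a minimiser $O(t)$ that is Borel in $t$. The matrix $Z=\tilde\Sigma-\Sigma O(t)$ satisfies $\partial_iZ=\Lambda_iZ+Z_i$. Gronwall's inequality along segments from $0$ gives $|Z|\le C\eta^{1/2}$ on $\mathbb T^d$. This proves (5.2). ∎

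**Corollary 5.3.** *Under the assumptions of Theorem 5.2, the following hold, possibly with a smaller $\rho$.*

*(i) The two flows can be realised on one probability space so that*
$$\sup_{x\in\mathbb R^d,\ s\in[0,T]}\mathbb E\sup_{s\le t\le T}\big|\phi_{s,t}(x)-\tilde\phi_{s,t}(x)\big|^2\le C\mathcal E^{2\rho}.$$
*Thus the expectation of any Lipschitz functional of finitely many trajectories is predicted with error $O(\mathcal E^\rho)$.*

*(ii) Let $\mu_t$ and $\nu_t$ be the laws of the true and the model trajectory on $\mathbb T^d$, both started at time $0$ from the same smooth positive density. Then, with $C$ depending also on this density,*
$$\sup_{t\le T}\mathcal D_\varphi(\mu_t\|\nu_t)\le C\mathcal E^{2\rho}.$$

*Proof.* (i) Drive the model by $B$ and by the Brownian motion $\int_0^tO^{\mathsf T}dW$. The Itô coefficients of the two equations then differ by $O(\mathcal E^\rho)$, because the matrix square root is $\frac12$-Hölder. The claim follows from the Burkholder–Davis–Gundy and Gronwall inequalities.

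(ii) By interpolation, $b-\tilde b$ and $a-\tilde a$ are $O(\mathcal E^\rho)$ in $C^2(\mathbb T^d)$. The two densities are smooth solutions of the forward Kolmogorov equations. By the maximum principle they are uniformly bounded above and away from zero. Their difference solves the model's equation with a source of size $O(\mathcal E^\rho)$, so it is $O(\mathcal E^\rho)$. Finally, $\varphi(v)\le C(v-1)^2$ on compact subsets of $(0,\infty)$. ∎

## 6. Exceptional flows and comparison with Lyapunov functionals

We first show that an assumption on the true flow is needed.

**Proposition 6.1.** *Let $\sigma=0$ and $a_0=\lambda I$ with $\lambda\ge0$. The two flows with $\mathring b=\pm\sin(2\pi x_2)\,e_1$ have the same fields $\mathcal R_\varepsilon$ for all $\varepsilon$. The laws of $\Phi^x_{s,t}(Y)$ under these flows violate (1.1).*

*Proof.* The reflection $x_1\mapsto-x_1$ conjugates the two flows in law and preserves $\gamma_\varepsilon$. Since the fields do not depend on $x_1$, they coincide. So the right side of (1.1) vanishes.

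At $x=0$, the time derivative at $t=s$ of the mean of $y_1y_2$ is $\pm\langle y_2\sin2\pi y_2\rangle\ne0$. So the two laws differ for small $t-s>0$, and the left side of (1.1) is positive. ∎

Expected finite-time Lyapunov exponents, their moments, and the divergence rates of the derivative flow in [1, §5] all depend only on the laws of the processes
$$t\mapsto\big(\phi_{s,t}(x),D\phi_{s,t}(x)\big).\tag{6.1}$$
None of them can replace $\mathcal R_\varepsilon$ in Theorem 5.2 when $m$ is large. The proof uses a classical device from the bending of surfaces: adding and subtracting an infinitesimal bending produces an isometric pair.

**Proposition 6.2.** *Let $m>d\binom{d+3}{3}$, and fix $a_0$. In either class, every nonempty open set of coefficients contains $u^+,u^-\in\mathcal G$ such that the processes (6.1) have the same law for all $(x,s)$, while the two-point motions have different laws.*

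*Proof.* Take $u\in\mathcal G$ in the open set. The vectors $(\partial^\alpha\sigma_k^i)_{k=1}^m$ with $|\alpha|\le3$ and $i\le d$ span a proper subspace of $\mathbb R^m$. Its dimension is constant on some small ball in $(0,T)\times\mathbb T^d$. So there is a smooth function $\psi\not\equiv0$ with values in $\mathbb R^m$, supported in this ball and orthogonal to all these vectors. Differentiating the orthogonality relations gives
$$\sum_k\partial^\beta\psi_k\,\partial^\alpha\sigma_k=0\qquad\text{for }|\alpha|+|\beta|\le3 .$$
Put $w_k=(\partial_2\psi_k)e_1-(\partial_1\psi_k)e_2$, which is divergence free. Define $u^\pm$ by keeping $\mathring b$ and setting $\sigma_k^\pm=\sigma_k\pm\lambda w_k$. For small $\lambda>0$, both lie in $\mathcal G$ and in the given open set.

The cross terms in $\Gamma^\pm_{\alpha\beta}$ vanish for $|\alpha|,|\beta|\le1$. So these matrices agree for the two flows, and so do the Itô drifts. Together with $a_0$, they determine the generator of (6.1).

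Choose $(t,z)$ with $w(t,z)\ne0$. For $x$ outside the support of $w(t,\cdot)$, the covariances $\sum_k\sigma^\pm_k(t,x)\otimes\sigma^\pm_k(t,z)$ differ by $2\lambda\sum_k\sigma_k(t,x)\otimes w_k(t,z)$. This cannot vanish on an open set of $x$, because $\operatorname{rank}\Sigma=m$. Hence the two-point motions have different generators. ∎

## 7. Conclusions and future work

For generic smooth flows with a given number of noise fields, matching divergence rate fields over small Gaussian scales recovers the law of the whole stochastic flow. Under a smoothness bound on the model, the mismatch controls the Lagrangian error at a Hölder rate. This justifies a multi-scale version of the calibration proposed in [1]. Proposition 6.2 shows that nonlinear rates can carry information that no linearised diagnostic contains.

Several questions remain open. The proof does not compute the polynomials $H$ and $P_g$ or the exponent $\rho$, so it does not decide whether a particular flow lies in $\mathcal G$. We do not know whether one fixed $\varepsilon>0$ suffices, or whether the model may have more noise fields than the true flow. Non-Gaussian perturbations would need a substitute for Lemma 3.4.

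## Appendix A. Further proofs

### A.1. Proof of Proposition 3.1

Substitute $y=\varepsilon z$. The functions $\varepsilon^{-1}\Delta_j(\varepsilon z)$ are smooth up to $\varepsilon=0$, and all their derivatives grow at most polynomially in $z$. In the variable $z$, the function $\theta$ and the coefficients of $L$ and of $\Delta_k\cdot\nabla$ are polynomials in $z$, in these functions and in their derivatives. This gives the assertions about $Q$ and $N$. It also shows that their Taylor series are those of Section 3.3.

**Moment bounds.** Write $\gamma=\gamma_\varepsilon$ and $\Phi=\Phi^x_{s,t}$. Let $r_t$ be the density of $\Phi(Y)$ conditional on the noise, so that $r_t(\Phi(y))=\gamma(y)/\det D\Phi(y)$. We claim that for each real $p$, each $n\geq 0$ and each $\alpha$, there are $c$, $C$ and $n'$ with
$$\mathbb E\big\langle\,|\nabla^\alpha r_t/r_t|^n\,(r_t/\gamma)^p\big\rangle\le C\varepsilon^{-n'}\qquad\text{if }t-s\le c\varepsilon^2 .\tag{A.1}$$
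Change variables by $\Phi$. The integral becomes the $\gamma$-average of $|\nabla^\alpha r_t/r_t|^n(r_t/\gamma)^{p-1}$ evaluated at $\Phi(y)$. With $Z=\Phi(y)-y$,
$$(r_t/\gamma)(\Phi(y))=\exp\big(\omega\,y\cdot Z+\tfrac12\omega|Z|^2\big)\big/\det D\Phi(y).$$
The $(p-1)$-th power of the exponential is at most $\exp(\frac18\omega|y|^2+C_p\,\omega|Z|^2)$. The process $Z$ has bounded drift and diffusion coefficients. Hence $\mathbb E\exp(2C_p\,\omega|Z|^2)\le C$ when $\omega(t-s)$ is small.

The other factors are bounded by a polynomial in $\omega$, $|y|$, $1/\det D\Phi(y)$ and the norms of the derivatives of $\Phi$ at $y$. These random variables have moments of all orders, uniformly in $y$ [3]. The Cauchy–Schwarz inequality for fixed $y$, followed by integration against $\gamma$, proves (A.1).

**Expansion of the density.** The pair $(X_t,Y_t)=(\phi_{s,t}(x),\Phi(Y))$ has generator
$$\mathcal L_t=b\cdot\partial+\tfrac12a:\partial^2+L+\sum_k(\Delta_k\cdot\nabla)(\sigma_k\cdot\partial).$$
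Let $t=s+\tau$, and apply Dynkin's formula three times to a test function $f(y)$. The remainder is an integral over $s<t_3<t_2<t_1<t$ of
$$\mathbb E\,(\mathcal L_{t_3}\mathcal L_{t_2}\mathcal L_{t_1}f)(X_{t_3},Y_{t_3})=\sum_{|\alpha|\le6}\int f\;\mathbb E\,(-\nabla)^\alpha\big(c_\alpha(X_{t_3},\cdot)\,r_{t_3}\big)\,dy,$$
where the $c_\alpha$ and their derivatives are bounded. In the first two terms, expand the coefficients in time around $s$. By (A.1), the function $h=\mathbb E\,r_t/\gamma-1$ satisfies
$$h=\tau\theta+\tfrac12\tau^2\theta_2+O(\tau^3\varepsilon^{-n'})\quad\text{in }L^8(\gamma).$$
Here $\theta_2$ is defined by $\langle f\theta_2\rangle=\langle(\partial_sL)f+\mathcal L_sLf\rangle$, and both $\theta$ and $\theta_2$ are $O(\varepsilon^{-n'})$ in $L^8(\gamma)$. In this identity take $f=\theta$, frozen at $(s,x)$. This gives
$$\langle\theta\theta_2\rangle=\tfrac12\partial_sQ+b\cdot\mathsf X+\tfrac12a:\mathsf S+\sum_k\sigma_k\cdot\mathsf Z_k+\langle\theta L\theta\rangle .$$

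**Expansion of the divergence.** The assumptions on $\varphi$ give
$$\big|\varphi(1+h)-\tfrac12\varphi''(1)h^2-\tfrac16\varphi'''(1)h^3\big|\le Ch^4\big((1+h)^p+(1+h)^{-p}\big),$$
where we may take $p\geq 1$. By Jensen's inequality, (A.1) bounds $\langle(1+h)^{\pm2p}\rangle$. So the average of the right side is $O(\tau^4\varepsilon^{-n_0})$ for a suitable $n_0$. Insert the expansion of $h$ and divide by $\tau$. ∎

### A.2. Proof of Lemma 5.1

Openness follows from compactness. For density, we first show that the jets that violate (5.1) form an algebraic set of codimension greater than $d+1$ when $n_2$ is large. For the rank condition this follows from the choice of $n_1$. For the condition on $H$ we use Tougeron's argument [17].

Let $V_n$ be the set of complex jets on which $\partial^\alpha H=0$ for all $|\alpha|\le n$. Its codimension is nondecreasing in $n$. Suppose that it is eventually constant. For large $n$, each component of $V_{n+1}$ of least codimension is then the full preimage of a component of $V_n$. There are finitely many components, so one of them persists for all $n$. Thus there is a finite jet all of whose extensions make $H$ vanish to infinite order.

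By Hermite interpolation, there is a polynomial tuple $u$ that has this jet at $0$ and has $H\ne0$ at another point. In the incompressible class, interpolate antisymmetric matrix potentials and take their divergences. Along this $u$, the function $H$ is a nonzero polynomial in $x$, so it cannot vanish to infinite order. This contradiction shows that $\operatorname{codim}V_n\to\infty$. The real points of $V_n$ have at least the same codimension.

Let $\mathscr P$ be the space of autonomous tuples in the class whose entries are trigonometric polynomials of a fixed large degree. The jets of its elements, of the order that occurs in (5.1), fill the jet space at every point. To see this, cut off and periodise polynomial fields, or their potentials, and approximate them by Fourier sums. Translation invariance then gives the claim at all points.

For any $u$, the map that sends $(t,x,w)$ to the jet of $u+w$ at $(t,x)$ is therefore a submersion in the variable $w\in\mathscr P$. The preimage of the bad set has dimension less than $\dim\mathscr P$, so its projection to $\mathscr P$ is a null set. Hence $u+w\in\mathcal G$ for almost every $w\in\mathscr P$. Since $w$ is autonomous, this proves both density statements. ∎
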